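# A Constant-Factor Approximation for Labeled Stack Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled stack rearrangement asks for the fewest pop-and-push actions that turn one arrangement of $n\le wd$ distinct objects, stored in $w+1\ge3$ stacks of depth $d$, into another. The problem is NP-hard. This work gives a randomized algorithm that runs in expected polynomial time and always returns a valid solution. With probability at least $1-2^{-n}$, the solution is within an absolute constant factor of optimal. The guarantee holds for every instance, and the factor is independent of $w$, $d$ and $n$. The constant is very large, so the result concerns approximability rather than practice.

## I. Introduction

Stackable parking lots, retail shelves and container yards store objects in stacks that open at one end. A robot that reorders them pays for every grasp, so its plan should be nearly as short as the instance allows.

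Han, Stiffler, Bekris and Yu [1] formalized this task as labeled stack rearrangement (LSR). They gave a polynomial algorithm that uses $O(wd\log(wd))$ actions, and search methods that are optimal or nearly optimal but may take exponential time. This paper shows that efficiency and solution quality can be guaranteed together: **LSR has a randomized constant-factor approximation, with one constant for all $w\ge2$ and all $d$** (Theorem V.2).

The central difficulty is to recognize when a permutation can be realized by about $k$ passes through a stack. The argument has four parts.

1. The objects are organized into a shallow hierarchy of rectangles (Section III).
2. Any short solution is shown to have a normal form on this hierarchy (Section IV).
3. A linear program finds such a form for sufficiently many objects (Section V-A).
4. The form assigns about $k\log k$ bits to each object. It is executed in only $O(k)$ passes, by letting one pass sort different objects at different depths of the hierarchy (Section V-B).

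**Related Work:** Szegedy and Yu [2] used Rubik tables to obtain $O(wd)$ actions when $d$ is at most a fixed power of $w$. In that range, this is a constant-factor guarantee when a constant fraction of $wd$ objects must move. Geft [3] proved that LSR is NP-hard already for $d=3$, and earlier hardness results concern container pre-marshalling [4]. With unlimited table space, blocks-world planning has a simple factor-two approximation [5]. I know of no published constant-factor guarantee for LSR in general, or for three stacks.

Sorting with networks of stacks was studied by Tarjan [6], and its worst-case cost by Felsner and Pergel [7]. König and Lübbecke [8] proved strong inapproximability for a different objective, which does not charge for entering or leaving the network.

Three ideas are borrowed below. Lemma III.3 adapts the greedy merging of Guillemot and Marx [9]. Lemma III.4 uses stable lotteries [10], computed by multiplicative weights [11]. The Appendix uses Rubik tables and the device of spreading a stack over the tops of others [2].

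## II. Problem Formulation

There are $n\le wd$ distinct objects and $w+1$ stacks of capacity $d$, where $w\ge2$. An *action* moves the top object of one stack onto another stack that is not full.

**Problem 1 (LSR).** Given an initial and a goal arrangement, find a shortest sequence of actions from the first to the second. Its length is denoted OPT.

Most of the paper concerns a set $X$ of $N$ *items* with two linear orders, the *first* and the *second*. A *drawing* places two copies of $X$ on a line, one in each order, each possibly reversed. An item becomes an *arc* from its first copy to its second.

Two orders are one *step* apart if they have a drawing whose arcs are pairwise nested or disjoint. A pass through a stack is an example. A subset is *$t$-step* if its two orders are joined by at most $t$ steps. Equal or opposite orders count as zero steps apart, and a step between such orders can be deleted from a sequence. Consecutive drawings can be superposed on one line, so that each item follows a chain of arcs.

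Disjoint sets are *non-crossing* in an order if no two alternate in the pattern $ABAB$. Sets of leaves that span disjoint subtrees of an ordered tree are non-crossing. The following fact is used repeatedly.

> **(C)** If the root of each member of a family of subtrees lies in at most $K$ members, then $K$ colors suffice to make equally colored members vertex-disjoint.

To see this, color greedily by increasing depth of the root.

Logarithms have base two unless indicated. Throughout, $k$ is a power of two that is at least a large constant $k_0$, and $\kappa\ge k$ is an integer. Put $L=M=\kappa^2$ and $\varepsilon=\kappa^{-3}$, and write $\mathrm{poly}$ for $\kappa^{O(1)}$. The working hypothesis is:

> **(H)** At least half of $X$ is covered by at most $2^\kappa$ sets that are $k$-step.

These sets may be assumed disjoint. Their items are called *good*.

## III. Structural Analysis

**Lemma III.1.** The following sequences of steps exist and are computable in polynomial time.

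(a) If two orders consist of the same intervals in the same order, and each interval has a given $t$-step sequence, then the orders are $O(t+1)$ steps apart.

(b) Replacing each item of a $t$-step sequence by a run of items with a fixed internal order requires $O(t+1)$ steps.

(c) Let the items be the leaves of an ordered tree. Let sets $A_i$ have common ancestors $\rho_i$, such that the subtrees joining $A_i$ to $\rho_i$ are vertex-disjoint. In two steps, every $A_i$ can be moved, keeping its order, to a chosen gap between or beside the children of $\rho_i$.

*Proof.* A reversal can be drawn with nested arcs and no reversed copy. So one may assume that no copy is reversed, at the cost of a constant factor. For (a), put the drawings side by side. For (b), replace each arc by nested arcs and correct the direction of the runs at the end.

For (c), join the items of $A_i$ to its gap by nested arcs from each side. If $\rho_j$ is below $\rho_i$, then its range contains neither an item of $A_i$ nor that gap. Hence no arcs cross. A second step restores the internal orders. ∎

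Given a drawing with weighted items, repeatedly choose a point covered by the greatest weight of remaining rightward arcs, and remove those arcs as a *bundle*. Treat the leftward arcs likewise. The greedy choice gives:

> **(B)** For every $t$ and every point, the arcs that cover the point and belong to bundles of weight at most $t$ have total weight at most $2t$.

A drawing is *light* if an arc that covers an endpoint of another arc always has more than twice its weight. A light drawing is a step, since crossing arcs cover each other's endpoints. Its arcs of weight at most $t$ over any point have total weight at most $2t$.

**Lemma III.2.** Let weighted items be partitioned into groups, and let $j$ drawings be given. Suppose that in each drawing, for every $t$ and every point, the arcs over that point from groups of weight at most $t$ have total weight at most $\Lambda t$. After discarding groups with at most an $\varepsilon$ fraction of the weight, one can choose a representative of each group and use $O(j\Lambda/\varepsilon)$ colors so that every drawing is light on the representatives of each color. Here a representative carries the weight of its group.

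*Proof.* Choose representatives with probability proportional to weight, and choose colors uniformly. Discard a group $A$ if its representative's arc covers an endpoint of the representative of another, equally colored group $A'$ with at least half its weight. For a fixed endpoint of $A'$, the expected weight discarded is at most $2\Lambda\,\mathrm{weight}(A')$ divided by the number of colors. Sum over all endpoints. ∎

Regard an item as a point whose coordinates are its two ranks. A *box* is the set of all items in an axis-parallel rectangle.

**Lemma III.3.** Let a set partitioned into boxes have its two orders joined by $j$ steps. Its items can be given $2^{O(j+1)}$ colors so that, within each color, the boxes are non-crossing in all $j+1$ orders.

*Proof.* Maintain a partition of each order into intervals, starting with singletons. Intervals of consecutive orders are adjacent if they share an item. All degrees will stay at most $160$. A *cell* is a nonempty intersection of one interval from each order, so an interval contains at most $E=160^j$ cells.

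If consecutive orders have $r$ and $r'$ intervals, their boundaries cut the line of the step into fewer than $r+r'$ segments. The arcs give an outerplanar graph on these segments. Allowing for loops and both directions, there are at most $5(r+r')$ adjacent pairs. Thus the average degree is at most $20$.

Call a box *alive* while it meets more than $8E$ cells. At most $4E$ of these lie in its extreme intervals of the first and last orders. Each other cell lies inside its rectangle and meets no other box. Define the *load* of an interval as the number of alive boxes that meet it. The average load in each order is therefore at most $2E$.

While there are at least $2(j+1)$ intervals in total, at least half can be paired with a neighbor in the same order. Some pair has total degree at most $160$ and total load at most $16E$. Merge it. When this process ends, at most $j+1$ boxes are alive, and each receives its own color.

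When a box ceases to be alive, possibly at the start, split it along the current cells into at most $8E$ *parts*. In the merge forest of each order, a part spans a subtree rooted at its current interval. If that root is a singleton, it lies in no other such subtree. Otherwise it lies in at most $16E\cdot8E$ of them, because their boxes were alive just before the root was created.

The conflicts between parts, over all orders, can thus be oriented with outdegree $O((j+1)E^2)$. They can therefore be properly colored with that many colors, up to a constant factor. Refine this coloring by the index of a part within its box. In each color, the boxes now span disjoint subtrees. ∎

**Lemma III.4.** A randomized polynomial algorithm builds nested partitions of $X$ into boxes, at *levels* $0,\dots,L$, starting from $\{X\}$. Each box is divided either into at most $24$ children or into the bundles of a drawing with unit weights. Under (H), with probability at least $1/2$, at least $N/4$ good items are singleton boxes at level $L$.

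*Proof.* Consider a box $B$ and fix the direction of its second order. A drawing is described by a nondecreasing function $g$, where $g(x)$ counts the second copies left of the first copy of $x$. Let $q(x)$ be the rank of the second copy of $x$.

Given a set $F$ of drawings, call $g$ *closer* for $x$ if $g(x)$ lies strictly between
$$\max\{f(x):f\in F,\ f(x)<q(x)\}\quad\text{and}\quad\min\{f(x):f\in F,\ f(x)\ge q(x)\}.$$
An empty set imposes no bound. Let $r_F(g)$ be the fraction of $B$ for which $g$ is closer.

*Choosing drawings.* Run multiplicative weights over the at most $4^{|B|}$ drawings. In each iteration, let $F$ consist of $18$ independent samples from the current distribution, and use $r_F$ as the reward. Sampling is a dynamic program over nondecreasing functions.

Among $19$ drawings, at most two are closer for $x$ relative to all the others. The learner's expected reward is therefore at most $2/19$. The regret after $T$ iterations is $O(\sqrt{T|B|})$ [11]. After $O(|B|)$ iterations, the set $F$ from a uniformly random iteration satisfies $\mathbb E\,r_F(g)\le1/6$ for every $g$.

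A *round* chooses such a set for each direction and subdivides $B$ successively into the bundles of these $36$ drawings. Bundles are boxes: a bundle consists of all arcs of one direction that cover its point and lie between the neighboring points chosen earlier. Finally, each resulting box $B'$ is cut along the first order into at most $24$ *strips* of size at most $\lceil|B'|/24\rceil$. Repeat the round in every strip, up to level $L$.

Say that $g$ *separates* a strip if all its first copies lie on one side of all its second copies. Each sampled drawing separates $B'$. If $g$ fails to separate two strips of $B'$, monotonicity gives $\min_{B'}q\le g(x)<\max_{B'}q$ for all $x$ in the strips between them. So $g$ is closer for these items.

A strip with several items has size at most $|B'|/12$. Hence, for any fixed $g$, the fraction $\theta$ of $B$ in unseparated strips with several items satisfies $\mathbb E\theta\le1/3$.

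*Counting rounds.* For the analysis, partition the good items of each box into classes, initially those of (H). A singleton class has grade $0$. Any other class has a $j$-step sequence and grade $j+1$. For an item in class $C$ and box $B$, put
$$\Psi=(2+\log k)\,\mathrm{grade}(C)+\log(|B|/|C|)+2,$$
except that $\Psi=0$ if $|B|=1$. For a singleton class, a round decreases a positive $\Psi$ by at least $2$.

For another class, superpose its steps and extend the resulting drawing to a drawing $g$ of $B$. For a $0$-step class, use disjoint arcs. Intersect $C$ with the strips. Let $p$ be the fraction of $C$ in unseparated strips with several items. Apply Jensen's inequality with weight $4$ on these strips and $1$ on the others. It shows that the logarithmic term changes on average by at most $\log(1+3\theta)-2p$.

In a separated strip, all items of $C$ cross a common point in a common direction. Split them by a step in which they do so. In each of these at most $k$ classes, that step has nested arcs and can be deleted. A $0$-step class leaves at most one item in such a strip. The grade thus drops, while the logarithmic term rises on average by at most $\log k$. This is a further net decrease of at least $2$. A singleton strip also gives a further decrease of at least $2$.

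The expected average change is at most $\mathbb E\log(1+3\theta)-2\le-1$. Initially the average of $\Psi$ is $O(\kappa\log\kappa)$, which bounds the expected number of rounds for a random good item. Markov's inequality completes the proof. ∎

Fix this hierarchy. From now on, "box" refers to one of its boxes, together with its level. Write $t(B)=\lfloor\log|B|\rfloor$.

**Lemma III.5.** For each order, one can compute a tree of intervals of depth $O(\log(LN))$ with these properties. A node at *stage* $s$ has at most five children, at stage $s-1$. The leaves are the single items, at stage $-1$. Moreover:

(a) If $t(B)\ge M$, a node at stage $t(B)-M$ contains at most $2^{-M/2}|B|$ items of $B$.

(b) The sum of $2^{\mathrm{stage}(I)}$ over the nodes $I$ whose interval is not $X$ is $O(LN)$.

*Proof.* Define
$$\nu_s(x)=2^{-|s|/2}+\sum_{B\ni x}2^{-|s-t(B)|/2}.$$
Start with $X$ at stage $\lceil\log((L+2)N)\rceil$. To form stage $s$, greedily cut each interval into maximal intervals of $\nu_s$-weight at most $2^s$, allowing overweight singletons.

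Consecutive children together weigh more than $2^s$, and $\nu_s\le\sqrt2\,\nu_{s+1}$. So there are at most five children, and stage $s$ adds at most $2\nu_s(X)/2^s$ cuts. Now (b) follows from $\sum_s\nu_s(X)=O(LN)$. For (a), every item of $B$ has weight at least $2^{-M/2}$ at the stated stage. ∎

## IV. A Normal Form for Short Solutions

A *piece* consists of a box $B$ and one node from each tree, called its *tops*. Its items are those common to all three, and it must have at least one. Its *label* records the level of $B$ and the stages of its tops minus $t(B)$.

Apart from the root piece, which has box $X$ and the two roots, only differences in $[-M,M]$ are allowed. There are thus $\mathrm{poly}$ labels. A *leaf piece* has a singleton box and label $(L,-1,-1)$.

A piece $\delta$ is *below* $\gamma$ if its box and tops descend from, or equal, those of $\gamma$. It is below at most one piece of a given label. Its *paths* in $\gamma$ join its tops to those of $\gamma$.

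A *cluster* is a nonempty set of items in a specified piece. Its *shadow* consists of the paths, in both trees, from its items to its tops.

A *page* is a set of equally labeled pieces from each of which one item can be chosen so that:

- the chosen items form a $1$-step set;
- the paths from these items to their respective tops are vertex-disjoint in both trees.

Choose $p=8\cdot2^R$, with $R\ge1$, so that $W=2^p$ satisfies $k^{1/4}<W\le k^{1/2}$. Put $m=k/W$. A *window* is a dyadic interval $v=[a,b]\subseteq[0,W]$ of length $|v|=b-a\ge1$.

**Proposition IV.1.** Assume (H) and the conclusion of Lemma III.4. At least $N/8$ items $x$ can be assigned:

- a descending chain of pieces $\beta_0(x),\dots,\beta_{4k}(x)$ containing $x$, from the root piece to a leaf piece;
- one of $K_v$ colors for each window $v$.

Here $K_v$ depends only on $k$, $\kappa$ and $|v|$. It satisfies $\log K_v=O(m|v|+m\log\kappa)$, except that $\log K_{[0,W]}=O(\kappa)$.

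The assignment has the following property. Fix $\ell<W$, and let $Y$ be the items with prescribed colors on all windows containing $[\ell,\ell+1]$. For $4m\ell\le j\le4m(\ell+1)$:

1. The pieces $\beta_j(x)$, $x\in Y$, have a common label and divide $Y$ into clusters with disjoint shadows.
2. If $j<4m(\ell+1)$, the pieces $\beta_{j+1}(x)$ of the items in any one such cluster form a page.

*Proof.* Start with the good items that are singleton boxes at level $L$. From each bundle $B$ of the hierarchy, discard the $\lfloor\varepsilon|B|\rfloor$ items whose arcs reach farthest left. Do the same on the right. This *trimming* loses at most $2\varepsilon LN$ items.

A *task* is a parent cluster partitioned into clusters called *atoms*. The atoms have equally labeled pieces below that of the parent, distinct boxes, and disjoint shadows. Each atom has a representative item, weighted by the size of the atom.

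A task has *budget* $h$ if the two orders of its representatives are joined by steps of which at most $h$ are declared *heavy*. The other steps must be light, and no two of them may be consecutive. Each set of (H) gives an initial task of budget $k$, with singleton atoms.

*Splitting a task.* Let $h\ge1$. Let the parent have level $a$ and the atoms level $b$. The atoms are colored in five successive refinements.

**1. Choose levels.** Compute the bundles of each heavy step. Let $\omega_c(x)$ be the weight of the representatives in the level-$c$ box of a representative $x$. A heavy step is *long* for $x$ at $c$ if the bundle of $x$ has weight greater than $Z\omega_c(x)$. The number $Z=2^{O(h)}\mathrm{poly}$ is chosen below.

Let $c\in[a,b]$ be the first level at which more than $h/2$ steps are long. Put $c^-=\max(a,c-1)$ and $c^+=c$. If there is no such level, put $c^-=c^+=b$. Color by these two levels, the sets of long steps at both, and the directions of the heavy arcs.

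**2. Remove crossings.** Apply Lemma III.3 to the representatives, for the boxes at $c^-$ and at $c^+$.

**3. Isolate bundles.** In a step, bundles of one direction are non-crossing in the step's first order. Indeed, an arc that starts between two arcs of a later bundle lies under the outer one. That outer arc would then have been removed earlier.

For a step that is long at $c^+$, form the intersection graph between its bundles and the level-$c^+$ boxes, within a color. This graph is bipartite and planar, since the two partitions can be drawn on opposite sides of the line. Orient it with outdegree at most two.

Discard the intersections oriented away from bundles. This costs at most a $2/Z$ fraction of the task's weight for each step and each color of refinement 2. A suitable $Z$ makes the total at most $\varepsilon$. Two further colors per step put each box inside a single bundle. Within a level-$c^+$ box, all steps that are long at $c^+$ can now be deleted.

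**4. Choose tops.** Consider either tree and the representatives of one color in a box $B$ at level $c^-$ or $c^+$. For a representative $x$, take the highest node that contains $x$ and lies strictly between the first and last of them, if one exists. Assign to $x$ the higher of this node and its atom's top. The assigned nodes at $c^-$ and $c^+$ are nested, and lie below the parent's top.

Discard an atom as *exceptional* if an assigned node has stage outside $[t(B)-M,t(B)+M]$. Each assigned node is the root or a child of a node containing one of the two extreme representatives. So there are at most ten per stage. Using $\mathrm{poly}$ colors, fix the labels and give each box a single pair of tops. The boxes now define clusters at $c^-$ and $c^+$.

A node in such a cluster's shadow either lies in one of its atoms' shadows, or contains a representative and lies strictly between the extreme ones. At either level, each alternative holds for at most one cluster. The second claim uses non-crossing. By (C), constantly many further colors make the shadows disjoint.

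**5. Restore light steps.** In each $c^+$-cluster, delete the long steps. Superpose each run of consecutive light steps, and apply Lemma III.2 with singleton groups and $\Lambda=O(h)$.

Let $K=2^{O(h)}\mathrm{poly}$ count the colors used so far. Discard each $c^-$-cluster of weight less than $\varepsilon\omega_{c^-}/K$. This loses at most an $\varepsilon$ fraction. In the task's original sequence, superpose each maximal run of steps that are light or not long at $c^-$.

An item in a remaining $c^-$-cluster of weight at most $t$ has $\omega_{c^-}\le Kt/\varepsilon$. By (B), Lemma III.2 applies to these runs, with the $c^-$-clusters as groups and $\Lambda=O(hZK/\varepsilon)$. It supplies their representatives.

In total, the split uses $2^{O(h)}\mathrm{poly}$ colors. Apart from exceptional atoms, it discards an $O(\varepsilon)$ fraction of the weight. Each color gives:

- an *upper* task, with the original parent piece and the $c^-$-clusters as atoms;
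- a *middle* task for each $c^-$-cluster, with its $c^+$-clusters as atoms;
- a *lower* task for each $c^+$-cluster, with its original atoms.

By the choice of $c$, each upper or lower task has at most $h/2$ heavy steps or has a single atom. Thus it has budget $\lfloor h/2\rfloor$. Split these tasks recursively. An item discarded in any task is removed from the final result.

The *type* of a task records its initial set, its position in the recursion, and the colors leading to it. By induction, tasks of the same type have parents with distinct boxes and disjoint shadows. The number $\Gamma$ of pairs of a type and a color is at most $2^{\kappa+O(k)}\mathrm{poly}^{\log k+2}=2^{O(\kappa)}$.

*Exceptional atoms.* Fix a type, a color, a tree, and one of the two levels. If an assigned node is too low, the atom lies in one of the two nodes at stage $t(B)-M$ that contain the extreme representatives. By Lemma III.5(a), such atoms contain at most $2\cdot2^{-M/2}N$ items.

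A node $I$ that is too high cannot be the atom's top. It therefore lies strictly between the extreme representatives, and is assigned in this way for at most one box. That box has size at most $2^{\mathrm{stage}(I)-M}$. By Lemma III.5(b), these atoms contain $O(LN2^{-M})$ items. Altogether, exceptional atoms cost $O(\Gamma LN2^{-M/2})$ items.

*Pages.* The atoms of a task of budget zero form a page. A middle task with at most $24$ atoms splits into $24$ pages. Every other middle task has its atoms in distinct bundles of one drawing from Lemma III.4.

After trimming, every point on a remaining arc of a bundle $B$ is covered by more than $\varepsilon|B|$ of its original arcs. By (B), at most $4/\varepsilon$ bundles with a given value of $t(B)$ have remaining arcs over any one point. The remaining arcs of a bundle cover an interval. Thus $\mathrm{poly}$ colors make these intervals disjoint for equal $t(B)$, and also fix $t(B)$ modulo $M$.

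Within a color, process the atoms by decreasing $t(B)$. In each, choose an item whose arc covers no endpoint chosen earlier. Discard the atom if there is none. By (B), an endpoint chosen in $B$ obstructs $O(2^{-M}|B|)$ items, so the total loss is $O(\Gamma N2^{-M})$. The chosen arcs do not cross, so each color is a page.

*Assembly.* All losses total $O(\varepsilon(L+k)+\Gamma L2^{-M/2})N<N/8$. A surviving item belongs to $2k$ tasks of budget zero, alternating with $2k-1$ middle tasks. Their pieces give its chain, with the last piece repeated once.

Identify the recursion positions of depth at most $p$ with the windows. A window of length greater than one receives its split's color. The root window also records the initial set. A unit window records all colors in its recursive subtree and the page color of the following middle task, if any. That middle task was created by one of its ancestors.

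The bounds on $K_v$ follow. The colors of the windows containing $[\ell,\ell+1]$ fix the type of every task in that part of the chain, which proves 1 and 2. ∎

## V. A Constant-Factor LSR Solver

### A. Finding the normal form

Consider a tree of pieces with *layers* $0,\dots,J$, each child being below its parent. Assign numbers $z_\beta\ge0$, with $z=1$ at the root, and positive integers $D_0,\dots,D_{J-1}$. Ignore pieces with $z_\beta=0$.

For $\gamma$ in layer $j$ and a child $\delta$, put $u_\gamma=D_jz_\gamma$ and $\lambda_\delta=z_\delta/u_\gamma$. Assume $\lambda_\delta\le1$. For a node $I$ of either tree, let $z(\gamma,I)$ be the largest $z_\delta$ of a child whose path contains $I$, or zero if there is none.

The following constraints concern a piece $\alpha$ and its descendants $\gamma$ in a layer $\ell<J$:
$$u_\gamma\le\Lambda u_\alpha\quad\text{for all }\gamma,\qquad\sum_\gamma z(\gamma,I)\le\Lambda u_\alpha\quad\text{for all }I.\tag{1}$$
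They are linear after introducing variables for the maxima.

Suppose that each $\gamma$ has a sampler returning a multiset of children. Child $\delta$ has multiplicity at most $A$ and expected multiplicity exactly $\lambda_\delta^e$. Put $f=e+2$.

Grow a random tree of *occurrences* of pieces as follows. An occurrence in layer $j$ starts $D_j^f$ independent *trials*. Each trial runs the sampler and draws one uniform $\theta\in[0,1]$. It keeps the occurrences of $\delta$ if $\theta\le\lambda_\delta$ and an independent coin of bias $\lambda_\delta$ succeeds.

The *skeleton* of a trial is the union of the paths of its kept children. A *lineage* is a chain of trials and occurrences from the root to layer $J$.

**Lemma V.1.** A piece $\beta$ has $z_\beta^f$ occurrences in expectation.

Fix $a\le\ell<J$ and $\Lambda\ge1$. Suppose that (1) holds for all $\alpha$ in layers $a,\dots,\ell$, and that $D_j\le\Lambda$ for $a<j\le\ell$. Condition on a lineage being present and on the sampler outputs along it. Among the layer-$\ell$ trials descending from its layer-$a$ trial, the expected number whose skeleton contains a given node $I$ is at most $1+2JA\Lambda^{2f}$.

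*Proof.* The first assertion follows by induction on the layer.

For the second, put $S(\beta)=\sum z(\gamma,I)$, over the layer-$\ell$ descendants of $\beta$. Because of the common threshold, a trial of $\gamma$ uses $I$ with probability at most $z(\gamma,I)/u_\gamma$. An occurrence of $\beta$ in a layer of $(a,\ell]$ therefore contributes, in expectation, at most
$$\sum_\gamma(u_\gamma/z_\beta)^f\,\frac{z(\gamma,I)}{u_\gamma}\le\Lambda^{2f-2}\frac{S(\beta)}{z_\beta}.$$
This also bounds the contribution of the trials off the lineage when the occurrence itself is on it.

Take a trial on the lineage in a layer of $[a,\ell)$, with piece $\alpha$. The lineage's next piece has at most $A$ occurrences in it, and satisfies $S(\beta)/z_\beta\le\Lambda^2$. Every other child has at most $A\lambda_\beta$ occurrences in expectation, because its coin is independent. Moreover,
$$\sum_\beta\lambda_\beta S(\beta)/z_\beta=S(\alpha)/u_\alpha\le\Lambda.$$
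Sum over the layers and add the lineage's own trial in layer $\ell$. ∎

**Lemma V.2.** Given weights on equally labeled pieces, a page of maximum weight can be found in time polynomial in $N$ and $L$.

*Proof.* Try both directions of the second order. A nonempty family of nested or disjoint arcs either splits into two consecutive families or has one outermost arc. This gives a dynamic program over pairs of intervals, one from each order.

For each tree node containing an endpoint of an interval, also record whether a chosen item's path uses it. A node shared by paths from two disjoint intervals contains an endpoint of each. So these records enforce disjointness, which also prevents choosing a piece twice. They take $O(\log(LN))$ bits. ∎

Polynomial-time optimization over a $0/1$ polytope gives polynomial-time separation and decomposition into vertices [12]. The convex hull of the pages can therefore be used in a linear program. Each of its points is the marginal vector of an efficiently sampled page.

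**Proposition V.1.** Under (H), an algorithm with expected running time polynomial in $N$ and $2^\kappa$ finds a set $S$ of expected size at least $2^{-O(\kappa)}N$ with the following structure.

There are nested partitions of $S$ into occurrences at *boundaries* $0,\dots,W$, with nested tops, running from the root to the leaves. For each window $v=[a,b]$, each item has a *message* of $O(m|v|+m\log k)$ bits, determined by its occurrence at $b$.

Fix an occurrence at $a$ and the messages of all windows containing $v$, including $v$. The corresponding items satisfy:

1. If $|v|>1$, with midpoint $c$, the subtrees joining each occurrence's top at $c$ to its descendants' tops at $b$ are disjoint in both trees.
2. If $|v|=1$, the occurrences at $b$ have distinct tops in each tree. Their two preorders are joined by a computed sequence of $O(m)$ steps.

*Proof.* Try all $\mathrm{poly}^W=2^{O(\kappa)}$ choices of labels for the boundaries, and keep the best outcome. Boundary $\ell$ represents position $4m\ell$ of the chains in Proposition IV.1. When that proposition applies, some choice fits at least $2^{-O(\kappa)}N$ of its items. Restrict the analysis to these items.

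*Inner polytopes.* Take a piece $\gamma$ at boundary $\ell$. There are $Q=\mathrm{poly}^m$ sequences $\tau$ of $4m-1$ intermediate labels. Each defines a tree of pieces from $\gamma$ to boundary $\ell+1$.

Let $\mathcal Y_{\gamma,\tau}$ consist of the nonnegative vectors $y$ on this tree with $y_\gamma=1$ such that:

- the values on the children of each $\beta$ form $y_\beta$ times a convex combination of pages;
- all constraints (1) hold with $z=y$, $D_j=1$ and $\Lambda=1$.

For a set $Y$ from Proposition IV.1, the indicator of its pieces below $\gamma$ belongs to one of these polytopes.

*The outer program.* Use the boundaries as layers. Let $D_\ell$ be the product of $K_v$ over the windows starting at $\ell$. Let $P_v$ be the product of one factor $K_{v'}$ for each window length smaller than $|v|$. Then $\log P_v=O(m|v|+m\log\kappa)$.

For $a\le\ell<W$, impose (1) with $\Lambda=P_v^2$, where $v$ is the smallest window containing $[a,\ell+1]$. For each $\gamma$, require vectors $\hat y^\tau\in u_\gamma\mathcal Y_{\gamma,\tau}$ with $z_\delta\le\sum_\tau\hat y^\tau_\delta$ for all its children. Maximize the sum of $z$ over leaf pieces. This is a linear program with $N^{O(1)}2^{O(\kappa)}$ variables.

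To obtain a feasible point, let $z_\beta$ at boundary $\ell$ count the distinct color tuples of the items whose chains pass through $\beta$. Use only windows with $\ell$ in their interior. Then $u_\gamma$ bounds the number of *full* tuples in $\gamma$, meaning tuples over all windows containing $[\ell,\ell+1]$. Summing the indicators of the corresponding sets $Y$ satisfies the inner constraints.

For $\alpha$ at boundary $a$, at most $P_vu_\alpha$ full tuples for $\ell$ occur in $\alpha$. By disjointness of shadows, each tuple uses a given node in at most one $\gamma$. Also, $D_\ell\le P_v$ if $\ell>a$. This proves (1). The optimum is therefore at least $2^{-O(\kappa)}N$.

*Sampling.* Put $y^\tau=\hat y^\tau/u_\gamma$. Apply the process of Lemma V.1 to $y^\tau$, sampling pages with $A=e=1$. This *inner sample* contains $\delta$ with probability $(y^\tau_\delta)^3$.

Take $Q^3$ inner samples for each $\tau$. Since $\lambda_\delta\le\sum_\tau y^\tau_\delta$, the expected multiplicity of $\delta$ is at least $\lambda_\delta^3$. Thin independently to make it exact. Use this sampler in the outer process, with $A=Q^4$ and $e=3$. By convexity, the expected number of lineages is
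$$\sum_{\text{leaf }\beta}z_\beta^5\ge2^{-O(\kappa)}N.$$
Constraints (1) at the root bound the expected size of the whole process by $N^{O(1)}2^{O(\kappa)}$.

*Cleaning.* Delete a lineage if either of the following holds.

- In one of its inner samples, one of its tops lies in more than $\mathrm{poly}$ skeletons of that top's layer.
- For a window $v=[a,b]$ with midpoint $c$, one of its tops at $c$ lies in more than $\Theta_v=\mathrm{poly}\cdot Q^4P_v^{20}$ skeletons. Count the trials in layers $c,\dots,b-1$ that descend from its trial at $a$.

For suitable polynomials, Lemma V.1 and Markov's inequality show that each lineage survives with conditional probability at least $1/2$.

*Messages.* A trial index at $a$ is a tuple with one component in $[K_{v'}^5]$ for each window $v'$ starting at $a$. The message of $v=[a,b]$ includes the components with $v'\subseteq v$. Thus the occurrence at $a$ and the messages of the windows containing $v$ determine the trial.

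If $|v|>1$, apply (C) in both trees to the surviving occurrences at the midpoint. This gives $\Theta_v^2$ colors. Add the color to the message, obtaining property 1.

For a unit window, record the inner sample. Apply (C) in each inner layer to make equally colored skeletons disjoint, and record these $O(m)$ colors. Once the message is fixed, the pieces of each layer have distinct tops.

Start with the bottom pieces in preorder of their tops. Working upward, gather them at the tops of each inner layer, using Lemma III.1(b,c). After $O(m)$ steps, they are in lexicographic order of their chains of tops. Do this for both trees.

The two resulting orders differ only in the order of each piece's children. These children form a page. Their two preorders are $O(1)$ steps apart: undo a gather along the page's paths, apply its step, and gather along the paths in the other tree. Lemma III.1(a,b) handles all pieces of a layer together. This proves property 2.

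Two surviving lineages that end at the same item and agree on all messages of windows ending at $W$ must coincide. This follows by applying property 1 repeatedly and then property 2. These messages have $O(\kappa)$ bits in total. Keeping one lineage per item therefore loses a factor $2^{O(\kappa)}$.

Finally, a non-root message has $O(m|v|+m\log\kappa)$ bits. Restrict to the most frequent joint value of the root message and the first $O(1+m\log(\kappa/k))$ bits of every other message. Then omit these bits. As $k\log(\kappa/k)=O(\kappa)$, this loses another factor $2^{O(\kappa)}$. ∎

### B. Executing the normal form

The messages of an item may total $\Theta(k\log k)$ bits, so they cannot be processed one bit at a time.

**Proposition V.2.** The set $S$ of Proposition V.1 is $O(k)$-step, and the steps can be computed in polynomial time.

*Proof.* Keep the items in lexicographic order of *keys*. For each *inserted* boundary in increasing order, the key lists the item's top in the first tree, followed by any *tokens* placed at that boundary. Tops are compared in preorder.

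Initially only $0$ and $W$ are inserted, so the keys give the first order. A *frame* at $a$ consists of the items whose keys agree through the tokens at $a$. Throughout, the key through an inserted top will determine the occurrence at that boundary.

*Inserting a boundary.* Suppose that the ends of $v=[a,b]$ are consecutive inserted boundaries. Suppose also that each frame at $a$ determines the messages of all windows containing $v$. By property 1 and Lemma III.1, the midpoint can be inserted in all frames in $O(1)$ steps. Its top identifies the occurrence within the frame. All such insertions together cost $O(W)$ steps.

*Inserting tokens.* Suppose that every item is to receive one token at each of several inserted boundaries. A *job* consists of the items in one frame that receive the same token there. In the trie of the current keys, it spans a subtree rooted at its frame. Call the greatest number of these subtrees through a node the *congestion*.

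By (C), that many colors make equally colored jobs disjoint. Insert one color at a time, letting new tokens precede all old symbols in comparisons. Earlier colors may split a job among different prefixes. The resulting subtrees are still disjoint: those of one job have incomparable roots, and those of different jobs project to disjoint subtrees of the old trie. By Lemma III.1(c), each color costs two steps. The total is at most twice the congestion.

*Packets.* Put $i_0=0$ and $i_r=8\cdot2^r$ for $1\le r\le R$. A window has *rank* $r$ if its length is $W/2^{i_r}$.

The *packet* of a rank-$r$ window $J$ consists of the messages of its subwindows, including itself, that are longer than rank-$(r+1)$ windows. For $r=R$, it is the message of $J$. A packet is determined by the occurrence at the right end of its window.

For $r<R$, the packet's length is
$$O\bigl(m|J|\,i_{r+1}+2^{i_{r+1}-i_r}m\log k\bigr)=O(m|J|\,i_{r+1}).$$
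This uses $\log k<4p$ and $p2^{i-p}\le i$ for $1\le i\le p$. The rank-zero packet thus has $O(k)$ bits. Insert it at boundary $0$, one bit at a time.

For a suitable constant integer $C$, a packet of rank $r\ge1$ fits into $Cm|J|$ *shares* of $i_r/8$ bits each. Within each rank-$(r-1)$ window, divide the rank-$r$ windows into *groups* of $2^r$ consecutive windows.

*The schedule.* Start with $[0,W]$ active. Process a set of active windows of rank $r-1<R$ as follows.

1. Insert the ends of their rank-$r$ subwindows, by repeated bisection.
2. Insert the packet of the first window of every group at its left end. Use one share per token, treating all groups simultaneously.
3. For $j=1,\dots,2^r$, recursively process the $j$th windows of all these groups together.

Process active unit windows by simultaneously inserting $Cm$ tokens at the left end of each. For every rank $r\ge1$, let $J$ be the rank-$r$ window containing that unit window. Each token carries a different share of the packet of the *next* window in the group of $J$, if there is one.

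Processing $J$ thus writes its successor's whole packet to the left of that successor. Consequently, each window's packet is determined by the frames at its left end before it becomes active. This justifies all boundary insertions.

*Cost.* The number of simultaneously active rank-$r$ windows is
$$G_r=2^{i_r-r(r+1)/2}\ge2^{i_r/2}.$$
Fix a trie node, and let $e$ be the last boundary whose top appears in its prefix. Jobs through this node come from boundaries at most $e$. The prefix determines every packet of a window ending at or before $e$.

In operation 2, at most one of these boundaries has an undetermined token. The congestion is at most $G_r+2^{i_r/8}\le2G_r$. Only a $2^{-r}$ fraction of rank-$r$ windows are first in their groups. All these insertions therefore cost $O(\sum_r k/2^r)=O(k)$ steps.

Now consider the active unit windows. A rank-$r$ share at a boundary at most $e$ can be undetermined only if $e$ lies in the active rank-$r$ window or its successor, excluding the successor's right end. At most one active rank-$r$ window has this property. It contains $G_R/G_r$ active unit windows.

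If $r$ is the largest undetermined rank in a token, the token has at most $2^{\sum_{s\le r}i_s/8}\le2^{i_r/4}$ possible values. The congestion is therefore at most
$$G_R+\sum_{r=1}^R\frac{G_R}{G_r}\,2^{i_r/4}\le2G_R.$$
Each unit window is active once, so these insertions cost $O(mW)=O(k)$ steps.

*Joining the two sides.* Run the same schedule from the second order, with the second tree and the same tokens. Both sides end with identical frames, because a frame is specified by an occurrence and the tokens through its boundary.

Within a frame at $\ell$, the occurrences at $\ell+1$ appear in the two preorders of property 2. Reorder them in $O(m)$ steps, in all frames together, for each $\ell$ in turn. This joins the two sides in $O(k)$ steps. Finish by reversing the second schedule. ∎

Propositions V.1 and V.2 give the following.

**Theorem V.1.** Under (H), a randomized algorithm with expected running time polynomial in $N$ and $2^\kappa$ finds a set of expected size at least $2^{-O(\kappa)}N$, together with $O(k)$ steps joining its two orders.

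The returned steps are valid even if (H) fails. Only the size guarantee depends on it.

### C. The approximation guarantee

The Appendix proves the next reduction, which accounts for stack capacities.

**Lemma V.3.** From an LSR instance, one can compute in polynomial time sets called *chunks*, each with two orders and at most $n$ items, such that:

(a) There are integers $k(x)\ge0$ with $\sum_x(1+k(x))=O(\mathrm{OPT})$, summed over all chunks. In each chunk, the items with $k(x)\le k$ are covered by $(w+1)^k$ sets that are $k$-step.

(b) Suppose that each chunk $X$ is partitioned into sets $S$ with given $t(S)$-step sequences. Then one can compute a solution whose length is
$$O\Bigl(\mathrm{OPT}+\sum_X\sum_{S}|S|\bigl(t(S)+\log_w(|X|/|S|)\bigr)\Bigr).$$

**Theorem V.2.** There are an absolute constant $C_0$ and a randomized algorithm with the following properties. On every LSR instance with $w\ge2$ and $n\le wd$, it runs in expected polynomial time and returns a valid solution. With probability at least $1-2^{-n}$, the solution uses at most $C_0\cdot\mathrm{OPT}$ actions.

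*Proof.* Consider a chunk of size $N$, and let $U$ be its unassigned items. Start with $k=k_0$.

While $U$ is nonempty and $k<\log_wN$, put $\kappa=\lceil k\log(w+1)\rceil=O(\log n)$. Run Theorem V.1 on $U$ polynomially many times. If a run returns at least $2^{-C'\kappa}|U|$ items, assign them to a new set $S$. Otherwise double $k$. When the loop ends, make the remaining items singleton sets.

For a large enough constant $C'$, a run under (H) succeeds with probability at least $2^{-O(\kappa)}$. Polynomial repetition therefore ensures that, with probability at least $1-2^{-n}$, the parameter is never doubled while (H) holds.

In that event, at most $2|\{x:k(x)>k/2\}|$ items remain when a value $k>k_0$ is reached. Let $\bar k(x)$ be the parameter at which $x$ is assigned. Summing geometrically gives
$$\sum_x\bar k(x)=O\Bigl(\sum_x(1+k(x))\Bigr).$$

An item assigned from the current set $U$ contributes $O(\bar k(x)+\log_w(N/|U|))$ to Lemma V.3(b). This includes the final singletons, for which $\bar k(x)\ge\log_wN$. The second terms total at most $\sum_{j=1}^N\log(N/j)=O(N)$. Lemma V.3(a) completes the proof. ∎

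## VI. Conclusion

This paper shows that LSR can be approximated within an absolute constant factor in randomized expected polynomial time, for any number of stacks from three upward and any depth. The constants are far too large for implementation, and no experiments are reported.

It remains open whether a simple or deterministic algorithm has the same guarantee, and what the best attainable factor is. The multi-arm setting raised in [1], where actions may overlap in time, is not addressed here.

## Appendix: Proof of Lemma V.3

Call an object *settled* if it and everything beneath it occupy their goal positions, measured from the bottom. Let $q$ count the other objects. Then $q\le\mathrm{OPT}$, and one may assume $q>0$.

Actions are reversible. Preparatory actions may therefore be applied to the goal as well, and undone at the end.

**Splits.** At least $d$ slots are free, so the free space outside any stack is at least its height. Suppose that its top $N$ objects have at most $w$ colors. At most $N$ actions among the other stacks create room for one color on each. Deal the objects out, collect them, and undo the preparation.

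This *split* stably sorts them by color in $O(N)$ actions and changes nothing else. With $w^{O(1)}$ colors, constantly many splits and inverse splits produce any prescribed color pattern.

**Normalizing the heights.** Move at most $q$ unsettled objects to make each height $h_i$ equal to its goal height. The arrangements now differ only in top segments of lengths $N_i$, with $\sum N_i=q$.

Put $d'=\min(d,q)$. Ignore the lowest $\min(h_i-N_i,d-d')$ objects of stack $i$, and use capacity $d'$. The stack then has $\min(d'-N_i,d-h_i)$ free slots. These total at least $d'$:

- If the first term is never smaller than the second, the total is at least $d$.
- If it is smaller for exactly one stack $i$, the others have at least $h_i\ge N_i$ free slots.
- If it is smaller for at least two stacks, then $d'=q$, and those two have at least $2q-q$ free slots.

Add imaginary objects at the bottoms until exactly $d'$ slots are free. Their actions will be omitted from the solution. Empty one stack in both arrangements, using the same at most $d'$ actions.

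Rename $d'$ as $d$. There are now $w$ full stacks and an empty buffer, with $d\le q$. The arrangements differ only in top segments of total length at most $2q$.

**Concentrating the differences.** Pack these segments into $s=O(q/d)$ groups, each of total length at most $d$. Choose a host stack in each group and empty it into the buffer. Move the group's other segments onto the host. Refill their stacks from the top of the buffer, and return the rest to the host.

Do this in both arrangements. It costs $O(q)$ actions, after which they differ only in $s$ stacks.

**Reaching the goal stacks.** For bounded $w$, use the result of [1] that all objects can be brought to their goal stacks in $O(wd\log w)$ actions. Otherwise put $g=\lfloor\sqrt w/2\rfloor$.

Any $a\le g/2$ full stacks can exchange objects in any prescribed balanced way in $O(ad)$ actions, as follows. The bipartite multigraph of sources and destinations is $d$-regular, so it splits into $d$ perfect matchings. Divide these evenly into $\min(g,d)$ batches, and sort each stack by batch.

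Give each stack one private helper stack per batch. Empty the stack into the buffer. For each batch, move equally many objects from its helper to the stack, and move the batch onto the helper.

If $d\ge g$, each batch has at most $a\lceil d/g\rceil\le d$ objects across its $a$ helpers. Move them to the buffer, split by destination, and return them to the appropriate helpers. If $d<g$, each helper holds one object of the batch, and these are permuted using one buffer slot. Undoing the exchanges with the helpers finishes the redistribution.

The fat Rubik table theorem [2] states that an $a\times a$ array of equal-capacity cells can be arbitrarily rearranged by $3a$ rearrangements of single rows or columns. Thus $a^2$ stacks can be redistributed in $O(a^2d)$ actions.

If $s\le\lfloor g/2\rfloor^2$, pad $s$ to a square. Otherwise $s=\Omega(w)$. Divide all stacks into constantly many groups, small enough that any two can be handled together, and fill each group in turn from the later ones.

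In every case, $O(q)$ actions bring all objects to their goal stacks and leave $O(q/d)$ stacks to sort.

**Chunks.** If $d=1$, nothing remains. Otherwise divide each such stack, by goal depth, into at most three chunks of size at most $d/2$. The orders of a chunk are its current order and its goal order.

Ignoring capacities, the present arrangement can reach the present goal in $O(\mathrm{OPT})$ actions. Undo the initial preparations, follow an optimal solution with the ignored objects deleted, and apply the goal preparations. Let $k(x)$ count the actions on $x$ in this sequence.

Objects of a chunk with $k(x)\le k$ follow at most $(w+1)^k$ sequences of stacks. For a fixed sequence, order its objects by the time of their $j$th action, for each $j$. Consecutive orders are one step apart, because residence intervals in a stack are nested or disjoint. The first is the current order, and the last is the reversed goal order. Objects that never move form a $0$-step set. This proves (a).

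**Execution.** Splits bring each chunk to the top in turn. A step on $N\le d/2$ top objects costs $O(N)$ actions, as follows. Move $N$ objects from a helper to the buffer, leaving at least $N$ free slots in each. Scan the drawing from left to right, sending objects to the buffer and delaying those with rightward arcs in the helper. Scan back to handle the leftward arcs, and restore the helper. A reversal is handled as one more step.

For a chunk $X$, put $c(S)=t(S)+\lceil\log_w(|X|/|S|)\rceil$. At most $w^j$ sets have $c(S)=j$. For $j=0,1,\dots$, split their objects from those with larger $c$ and bring them to the top.

Then $j$ splits make these sets contiguous, and $O(j+1)$ steps sort all of them by Lemma III.1(a). Another $j$ inverse splits merge them into goal order. Bring the objects with larger $c$ to the top, sort them recursively, and merge the two parts by an inverse split.

Each object of $S$ is charged $O(1+c(S))$ actions, which proves (b). ∎
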